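# On Decentralized Linearly Separable Computation Over All Data Assignments: A New Converse and the Exact Cost for Large Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized linearly separable computation, $N$ workers each hold $M$ of $K$ datasets, and every worker must recover $K_c$ random linear combinations of the $K$ resulting messages once any $N_r$ workers have responded. At the minimum computation cost, the optimal communication cost is known under the cyclic assignment. We ask how much any other assignment can save. For $3\le N_r<N$ and large fields, we prove a lower bound that holds for all assignments and all codes, and that can exceed the cut-set bound. We match it when $M=K(N-h)/N$ for an integer $2\le h\le N_r-1$, $K_c\ge K-M-M/(N-2)$, and $K,K_c$ are multiples of a constant depending only on $(N,N_r,h)$. In this range the optimal cost is a staircase with five linear pieces. For $N_r=3$ and minimum computation cost, the largest possible gain over the cyclic assignment is exactly the factor $2-1/(N-2)$. If moreover $N=4$, we determine the whole curve under the same divisibility condition.

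## I. Introduction

A computation spread over many machines is slowed by the data they exchange and by the machines that lag behind. Redundant data assignment combined with coding addresses both problems, as in gradient coding [1].

Wan, Sun, Ji and Caire [2] extended gradient coding to a master that wants $K_c$ random linear combinations of $K$ messages. At the minimum computation cost, they found the optimal communication cost under the cyclic assignment. Larger computation costs were treated under that assignment in [3], [4]. The optimum over all assignments was left open in [2] for $\lceil K/\binom{N}{N_r-1}\rceil<K_c<KN_r/N$, although an example with $K=12$, $N=4$ and $N_r=K_c=3$ showed that the cyclic assignment can be beaten.

Chen, Cheng, Huang and Wu [5] removed the master, so that each worker decodes with its own messages as side information. They proved that the optimal cost under the cyclic assignment is $N_r\min\{K_c,K/N\}$ at the minimum computation cost. They also observed that the side information saves nothing when $K_c\le KN_r/N$. The follow-up [6], whose full text we have not seen, is also stated for the cyclic assignment.

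Other assignments were studied in [7], [8], for linear codes without stragglers. Sun [9] obtained staircase-shaped capacities for a master served by users with generic linear observations and no stragglers, also through entropy inequalities for subspaces. Uncoded datasets are not generic observations, so that result does not cover the present problem.

This paper studies how far the cost in [5] can be lowered. Our starting point is specific to the decentralized model. If a signal wastes almost nothing at a receiver, it is almost determined by that receiver's messages and the demand. This holds at many receivers at once, so the signal is almost confined to an intersection of subspaces, which may be too small. Our contributions, all for $3\le N_r<N$, are as follows.

- We derive a converse bound for every assignment, computation cost and code.
- We match it for $M=K(N-h)/N$ with $h\in[2:N_r-1]$ and $K_c\ge K-M-M/(N-2)$, when $K$ and $K_c$ are sufficiently divisible. If also $K_c\le K-M$, the same cost is optimal with a master. This settles part of the range left open in [2].
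- At the minimum computation cost with $N_r=3$, we find the largest gain over [5] for every $N$. For $N=4$ we find the entire curve, again for sufficiently divisible $K,K_c$.

*Notations:* We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. Entropies are in $q$-ary units, $\mathbf e_i$ is a unit vector, and $\mathcal V^\perp$ is the annihilator of a subspace $\mathcal V$. Asymptotic notation refers to $q\to\infty$ through prime powers, with $K,N,N_r,K_c,M$ fixed.

## II. System Model and Problem Formulation

We use the model of [5] with an arbitrary assignment. Dataset $D_k$ yields a message $W_k$, and the $K$ messages are independent and uniform over $\mathbb F_q^{1\times L}$. The demand is
$$\mathbf S=\mathbf F[W_1;\dots;W_K],$$
where $\mathbf F=[\mathbf f_1,\dots,\mathbf f_K]$ is uniform over $\mathbb F_q^{K_c\times K}$ and known to everyone. Throughout, $3\le N_r\le N-1$ and $d:=N_r-1$.

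*1) Data Assignment Phase:* Worker $n$ receives the datasets indexed by an arbitrary set $\mathcal Z_n\subset[K]$ of size $M<K$.

*2) Computing Phase:* Worker $n$ forms a signal $X_n$ of $T_n$ symbols, as any function of $\mathbf F$ and $(W_k)_{k\in\mathcal Z_n}$.

*3) Decoding Phase:* For every set $\mathcal A$ of $N_r$ responding workers, every worker must recover $\mathbf S$ from $(X_n)_{n\in\mathcal A}$ and its own messages. The error probability must vanish as $q\to\infty$, and $L$ may depend on $q$.

The communication cost is $R=\max_{\mathcal A}\sum_{n\in\mathcal A}T_n/L$. Let $R^*$ be its infimum over all assignments and codes. Let $R^*_{\rm cen}$ be the corresponding infimum when a master without data must decode from $(X_n)_{n\in\mathcal A}$. Any worker can act as this master, so $R^*\le R^*_{\rm cen}$.

*Benchmark Scheme [5]:* Each dataset must be held by at least $N-d$ workers, so the minimum computation cost is $M=K(N-d)/N$. For this $M$ and $N\mid K$, the optimum under the cyclic assignment is
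$$R^*_{\rm cyc}=N_r\min\{K_c,K/N\}.\tag{1}$$

## III. Main Results

For a positive integer $m$ or $m=\infty$, define
$$\sigma_m=\frac{N_r}{N_r-1-1/m},\qquad \theta_m=K-M-\frac Mm,$$
and let
$$R_{\rm st}=\max_{m\in\{N-2,\,N-1,\,\infty\}}\sigma_m\min\{K_c,\theta_m\}.\tag{2}$$

**Theorem 1 (Achievability).** *Let $M=K(N-h)/N$ with $h\in[2:N_r-1]$. There is a positive integer $\Gamma$, depending only on $(N,N_r,h)$, with the following property. If $\Gamma$ divides $K$ and $K_c$, and $K_c\ge\theta_{N-2}$, then a linear scheme with $L=1$ has cost at most $R_{\rm st}$. If also $K_c\le K-M$, the scheme can be decoded without side information.*

The scheme is given in Section IV. The choice $h=N_r-1$ is the minimum computation cost.

**Theorem 2 (Converse).** *For all $K$, $K_c$ and $M<K$, and every $m\in[N_r-1:N-1]\cup\{\infty\}$,*
$$R^*\ge\sigma_m\min\{K_c,\theta_m\}.$$

The proof is in Appendix C. The case $m=\infty$ is a cut-set bound, and the finite values of $m$ are the new part. Since $N-2\ge N_r-1$, the two theorems give the following.

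**Theorem 3 (Optimality).** *Let $M=K(N-h)/N$ with $h\in[2:N_r-1]$, let $\Gamma$ divide $K$ and $K_c$, and let $K_c\ge\theta_{N-2}$. Then $R^*=R_{\rm st}$. If also $K_c\le K-M$, then $R^*_{\rm cen}=R_{\rm st}$.*

**Remark 1.** For these $M$ we have $dM>K-M$, so $\sigma_m\theta_m$ strictly increases with $m$, while $\sigma_m$ strictly decreases. Hence (2) has three flat pieces and two rising pieces on $[\theta_{N-2},K]$. Under the divisibility condition, the cut-set bound $\sigma_\infty\min\{K_c,K-M\}$ is tight if and only if
$$K_c\ge\frac{d(h-1)K}{d(N-1)-1}.$$

**Remark 2.** At the minimum computation cost, (1) is optimal over all assignments when $K_c\ge K-M$. Under the divisibility condition, it is strictly suboptimal for $\theta_{N-2}\le K_c<K-M$. On that interval $R^*=R^*_{\rm cen}$, so the finding of [5] that side information saves nothing also holds for the best assignment.

**Remark 3.** If the divisibility condition is weakened to $N\mid K$, then $R^*$ exceeds $R_{\rm st}$ by at most a constant depending on $(N,N_r,h)$. To see this, assign $K\bmod\Gamma$ datasets cyclically and send their messages uncoded. Apply Theorem 1 to the other datasets, with $K_c$ rounded up.

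**Corollary 1.** *Let $N_r=3$ and $M=K(N-2)/N$. The maximum of $R^*_{\rm cyc}/R^*$ over all $K_c$ and all multiples $K$ of $N$ is $2-\frac1{N-2}$.*

*Proof.* Here $\theta_{N-2}=K/N$. Theorem 2 with $m=N-2$ therefore reads $R^*\ge R^*_{\rm cyc}/(2-\frac1{N-2})$. Theorem 3 gives equality when $K_c=K/N$ is a multiple of $\Gamma$. ∎

Thus, for $N_r=3$, the range of Theorem 3 is the whole flat part of (1). For four workers we can also treat the remaining range.

**Corollary 2.** *Let $(N,N_r,M)=(4,3,K/2)$, and let $\Gamma$ divide $K$ and $K_c$. Then $R^*/K$ is the piecewise linear function of $K_c/K$ through the following points.*

| $K_c/K$ | 0 | 1/6 | 5/18 | 1/3 | 2/5 | 1/2 | 1 |
|---|---|---|---|---|---|---|---|
| $R^*/K$ | 0 | 1/2 | 1/2 | 3/5 | 3/5 | 3/4 | 3/4 |
| $R^*_{\rm cyc}/K$, for comparison | 0 | 1/2 | 3/4 | 3/4 | 3/4 | 3/4 | 3/4 |

*Proof.* For $K_c\ge K/4$, evaluate (2). For $K_c\le K/4$, the cost $\min\{3K_c,K/2\}$ is achieved by (1) and by (7) below.

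For the converse in this range, note that every dataset has exactly two holders. Worker $n$ therefore shares at least $K/6$ datasets with some worker $n'$. When $n'$ straggles, the other two workers learn about these messages only from $X_n$. With high probability the corresponding columns of $\mathbf F$ have rank at least $\min\{K_c,K/6\}$. Conditioning on all other messages, Fano's inequality gives $T_n\ge\min\{K_c,K/6\}L-o(L)$ for every $n$. ∎

## IV. Achievable Distributed Computing Scheme

We begin with a small instance. It splits messages, which the general scheme does not need to do.

**Example 1** ($K=6$, $N=4$, $N_r=3$, $K_c=2$, $M=3$).

*Data Assignment Phase:* Index the datasets by the pairs in $[4]$, and withhold $D_{ij}$ from workers $i$ and $j$.

*Computing Phase:* With high probability the columns $\mathbf f_{ij}$ are pairwise independent. Fix $v\in[4]$. Three pairwise independent vectors in a plane can be rescaled by nonzero factors to sum to zero. Hence there are row vectors $\mathbf g_{v,n}$, $n\ne v$, such that each $\mathbf g_{v,i}-\mathbf g_{v,j}$ is nonzero and annihilates $\mathbf f_{ij}$.

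Let $Y_v$ be the combination in which $W_{ij}$ has coefficient $\mathbf g_{v,n}\mathbf f_{ij}$, for either choice of $n\in\{i,j\}\setminus\{v\}$. Then $Y_v-\mathbf g_{v,n}\mathbf S$ contains no message that worker $n$ lacks.

Take $L=5$. Let $\mathbf u_{ij}\in\mathbb F_q^{1\times5}$ be six vectors, any five of which are independent. Let $\mathbf\Lambda_v\in\mathbb F_q^{5\times2}$ have left null space $\mathrm{span}\{\mathbf u_{vi}:i\ne v\}$. Worker $n$ sends $(Y_v-\mathbf g_{v,n}\mathbf S)\mathbf\Lambda_v$ for each $v\ne n$, which is six symbols in total.

*Decoding Phase:* By symmetry, suppose worker 4 straggles. Put
$$\mathbf s_1=(\mathbf g_{4,2}-\mathbf g_{4,3})\mathbf S,\quad \mathbf s_2=(\mathbf g_{4,3}-\mathbf g_{4,1})\mathbf S,\quad \mathbf s_3=(\mathbf g_{4,1}-\mathbf g_{4,2})\mathbf S.$$
Subtracting signals with the same $v$ reveals $\mathbf S\mathbf\Lambda_4$ and $\mathbf s_v\mathbf\Lambda_v$ for $v\in[3]$. If all of these vanish, each $\mathbf s_v$ is a multiple of $\mathbf u_{v4}$. Since $\mathbf s_1+\mathbf s_2+\mathbf s_3=0$, all three are zero, and so $\mathbf S=0$. By linearity the signals determine $\mathbf S$.

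*Performance:* The cost is $18/5$. Theorem 2 with $m=3$ shows that this is optimal, whereas the cut-set bound gives only $3$.

We now describe the general scheme. Fix $m\in\{N-2,N-1\}$.

*Data Assignment Phase:* As in the example of [2], every $h$-subset of the workers is denied its own group of $x=K/\binom Nh$ datasets. Let $\mathcal T_k$ be the set of $h$ workers lacking $D_k$.

*Computing Phase:* Call every $(m+1)$-subset $\mathcal J\subseteq[N]$ a *layer*, by analogy with layered regenerating codes [10]. Each worker lies in $\lambda$ layers, where $\lambda=1$ if $m=N-1$ and $\lambda=N-1$ if $m=N-2$.

For each layer $\mathcal J$ and each $n\in\mathcal J$ we choose a $\delta\times K_c$ matrix $\mathbf G_{\mathcal J,n}$. For $\mathcal B\subseteq[N]$, put
$$\mathcal E_{\mathcal B}=\{\mathbf y:\ \mathbf G_{\mathcal J,i}\mathbf y=\mathbf G_{\mathcal J,j}\mathbf y\ \text{ for all layers }\mathcal J\text{ and all }i,j\in\mathcal B\cap\mathcal J\}.$$
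We require:

- **(C1)** $\mathbf f_k\in\mathcal E_{\mathcal T_k}$ for every $k$.
- **(C2)** $\mathcal E_{\mathcal A}=\{0\}$ whenever $|\mathcal A|=N_r$.

Since $h\ge2$, the set $\mathcal T_k\cap\mathcal J$ is nonempty. By (C1), $\mathbf G_{\mathcal J,n}\mathbf f_k$ has one value $\mathbf y_{\mathcal J,k}$ for all $n$ in this set. For each layer containing it, worker $n$ sends
$$X_{\mathcal J,n}=\sum_k\mathbf y_{\mathcal J,k}W_k-\mathbf G_{\mathcal J,n}\mathbf S.\tag{3}$$
The coefficient of $W_k$ vanishes when $n\in\mathcal T_k$, so worker $n$ can compute (3).

*Decoding Phase:* Subtracting signals within a layer gives $(\mathbf G_{\mathcal J,i}-\mathbf G_{\mathcal J,j})\mathbf S$ for all $i,j\in\mathcal A\cap\mathcal J$. By (C2) these determine $\mathbf S$. No side information is used.

It remains to find parameters for which (C1) and (C2) can be met. The space $\mathcal E_{\mathcal A}$ is defined by $c\delta$ equations, where
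$$c=\sum_{\mathcal J}(|\mathcal A\cap\mathcal J|-1)=\begin{cases}d,&m=N-1,\\ d(N-1)-1,&m=N-2.\end{cases}\tag{4}$$
In both cases $mc-1=\lambda(md-1)$.

For one row index in one layer, (C1) is a homogeneous linear system. It has $mK_c$ unknowns modulo a common translation, and the number of equations is
$$\sum_k(|\mathcal T_k\cap\mathcal J|-1)=(m+1)(K-M)-K=m\theta_m.\tag{5}$$
Systems of this form describe parallel redrawings in rigidity theory [11]. We make both counts tight by taking $K_c=c\delta$ and $m\theta_m=mK_c-\delta$, that is,
$$K_c=c\delta,\qquad K=\kappa\delta,\qquad \kappa:=\frac{N(mc-1)}{(m+1)h-N}.\tag{6}$$

**Lemma 1.** *There is a positive integer $\delta_0$, depending only on $(N,N_r,h)$, with the following property for both values of $m$. If $\delta_0\mid\delta$ and (6) holds, then $\binom Nh$ divides $K$, and with probability $1-O(1/q)$ there are matrices over $\mathbb F_q$ satisfying (C1) and (C2).*

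The proof is in Appendix A.

*Performance:* Choose a multiple $\Gamma_0$ of $\binom Nh$ such that $\Gamma_0/c$ and $\Gamma_0/\kappa$ are multiples of $\delta_0$ for both values of $m$. Put $\Gamma=N\Gamma_0$.

If $\Gamma_0$ divides $K$ and $K_c$, take $\delta=\max\{K_c/c,K/\kappa\}$. Pad the problem to the size (6) by adding zero messages to every group and random rows and columns to $\mathbf F$. The cost is $N_r\lambda\delta$, which for $m=N-1$ and $m=N-2$ respectively equals
$$\max\{\sigma_\infty K_c,\ \sigma_{N-1}\theta_{N-1}\}\quad\text{and}\quad\max\{\sigma_{N-1}K_c,\ \sigma_{N-2}\theta_{N-2}\}.\tag{7}$$
The first is at most $R_{\rm st}$ for $\theta_{N-1}\le K_c\le K-M$. The second is at most $R_{\rm st}$ for $\theta_{N-2}\le K_c\le\theta_{N-1}$.

If $K_c>K-M$, run the first scheme on the first $K-M$ rows of $\mathbf F$. This number of rows is a multiple of $\Gamma_0$ when $\Gamma\mid K$. With high probability every worker can then solve for all its $K-M$ missing messages. This proves Theorem 1.

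## V. Conclusion

We bounded the communication cost over all assignments and codes. We matched the bound for $M=K(N-h)/N$ with $h\in[2:N_r-1]$, $K_c\ge\theta_{N-2}$, and sufficiently divisible $K,K_c$.

The interval $[\theta_{N-2},K-M]$ has length at most $K/N$. When $h$ is large, most smaller values of $K_c$ are therefore not covered, and their exact cost remains open. The constant $\Gamma$ from our proof is large, and we have not tried to minimize it.

## Appendix A: Proof of Lemma 1

We first choose the matrices, then find one demand that fits them, and finally pass to a random demand. This order of argument comes from feasibility proofs for interference alignment [12]. Let $p$ be the characteristic. Steps 1 and 2 take place over the algebraic closure $\overline{\mathbb F}$ of $\mathbb F_p$. We use the following theorem on non-commutative rank.

**Fact 1** ([13], [14]). *Let $\mathscr B$ be a linear space of $r\times r$ matrices over an algebraically closed field. Suppose $\dim\sum_{\mathbf B\in\mathscr B}\mathbf B\,\mathcal U\ge\dim\mathcal U$ for every subspace $\mathcal U$. Then, for every $t\ge r$, the tensor product of $\mathscr B$ with the space of $t\times t$ matrices contains an invertible matrix.*

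*Step 1: A symmetric family.* For $\delta=1$ and $K_c=c$, condition (C2) for one set $\mathcal A$ asks that a $c\times c$ matrix of row differences be invertible. These differences can be prescribed freely, so the determinant is a nonzero polynomial. Hence some rows $\mathbf g_{\mathcal J,n}$ satisfy (C2) for all $\mathcal A$.

Put $\gamma=\sum_{|\mathcal T|=h}(|\mathcal T\cap\mathcal J|-1)$, which is the same for every layer, and put $\delta_1=\gamma N!$. Let $\mathbf G_{\mathcal J,n}$ be block diagonal, with $\gamma$ copies of the block $\mathbf g_{\pi(\mathcal J),\pi(n)}$ for each permutation $\pi$ of $[N]$. This family satisfies (C2) on $\mathcal V=\overline{\mathbb F}^{c\delta_1}$. For every permutation $\pi$, reordering the blocks gives an automorphism of $\mathcal V$ that maps $\mathcal E_{\mathcal B}$ to $\mathcal E_{\pi(\mathcal B)}$ for all $\mathcal B$.

With $\delta=\delta_1$ in (6), we have $x=(mc-1)N!$. The number of equations in (5) is
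$$r:=x\gamma=mK_c-\delta_1.$$

*Step 2: A demand with independent equations.* Fix a layer $\mathcal J$. For an $h$-set $\mathcal T$, let $\mathcal D_{\mathcal T}\subseteq\overline{\mathbb F}^{\mathcal J}$ consist of the vectors supported on $\mathcal T\cap\mathcal J$ whose entries sum to zero. The equations counted in (5) are independent exactly when the map
$$\Psi_{\mathbf F}:\bigoplus_k\mathcal D_{\mathcal T_k}\to\overline{\mathbb F}^{\mathcal J}\otimes\mathcal V,\qquad(\boldsymbol\omega_k)_k\mapsto\sum_k\boldsymbol\omega_k\otimes\mathbf f_k$$
is injective. The following lemma is proved in Appendix B.

**Lemma 2.** *For the family of Step 1, the space $\mathcal Y=\sum_{\mathcal T}\mathcal D_{\mathcal T}\otimes\mathcal E_{\mathcal T}$ has dimension $r$. Moreover, all subspaces $\mathcal N_{\mathcal T}\subseteq\mathcal D_{\mathcal T}$ satisfy*
$$\dim\sum_{\mathcal T}\mathcal N_{\mathcal T}\otimes\mathcal E_{\mathcal T}\ \ge\ x\sum_{\mathcal T}\dim\mathcal N_{\mathcal T}.\tag{8}$$

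Let $\mathscr B=\{\Psi_{\mathbf F}:\mathbf f_k\in\mathcal E_{\mathcal T_k}\text{ for all }k\}$. This is a linear space of maps from an $r$-dimensional space to $\mathcal Y$. Given a subspace $\mathcal U$ of the domain, let $\mathcal N_{\mathcal T}$ be the sum of its projections to the $x$ summands with $\mathcal T_k=\mathcal T$. The right side of (8) is at least $\dim\mathcal U$. Since the columns $\mathbf f_k$ vary independently, the left side equals $\dim\sum_{\Psi\in\mathscr B}\Psi\,\mathcal U$. Thus Fact 1 applies.

An element of the resulting tensor product sends $\boldsymbol\omega_k\otimes\mathbf e_\beta$, $\beta\in[t]$, to $\boldsymbol\omega_k\otimes\mathbf f_{k,\beta}$ for some $\mathbf f_{k,\beta}\in\mathcal E_{\mathcal T_k}\otimes\overline{\mathbb F}^t$. It is therefore a map $\Psi_{\mathbf F}$ for the parameters $\delta=t\delta_1$, where $\mathbf F$ satisfies (C1) with the matrices $\mathbf G_{\mathcal J,n}\otimes\mathbf I_t$.

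So for $t\ge r$, independence in layer $\mathcal J$ is a nonempty Zariski-open condition on the linear space of demands satisfying (C1). Some demand $\mathbf F^0$ meets this condition in all layers at once. Let $\delta_0$ be a common multiple of the numbers $r\delta_1$ for the two values of $m$. It does not depend on $p$.

*Step 3: Random demands.* In each layer, split the coefficient matrix of the system as $[\mathbf Q_1(\mathbf F),\mathbf Q_2(\mathbf F)]$, with $\mathbf Q_1(\mathbf F^0)$ square and invertible. The vector
$$\big[-\mathrm{adj}(\mathbf Q_1)\mathbf Q_2\mathbf z;\ \det(\mathbf Q_1)\mathbf z\big]$$
solves the system for all $\mathbf F$ and $\mathbf z$. At $\mathbf F^0$ it ranges over all solutions.

Use separate variables $\mathbf z$ for each row index and each layer. This gives matrices that are polynomial in $(\mathbf F,\mathbf z)$ over $\mathbb F_p$ and always satisfy (C1). At $\mathbf F^0$ and a suitable $\mathbf z$, they equal $\mathbf G_{\mathcal J,n}\otimes\mathbf I_t$.

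The product of the determinants expressing (C2) is therefore a nonzero polynomial, of degree bounded independently of $q$. By the Schwartz–Zippel lemma, it is nonzero with probability $1-O(1/q)$ for uniform $(\mathbf F,\mathbf z)$ over $\mathbb F_q$. ∎

## Appendix B: Proof of Lemma 2

Write $\delta=\delta_1$ and $\mu=K/N$. Let $\rho$ and $w$ be the left and right sides of (8). Recall that $h\le d$ and $N-h\ge2$.

For $\mathcal B\subseteq[N]$, let $\Phi_{\mathcal B}$ be the space of arrays $\xi=(\xi_{\mathcal J',n})$ of row vectors of length $\delta$ that satisfy two conditions for every layer $\mathcal J'$:

- $\xi_{\mathcal J',n}=0$ unless $n\in\mathcal B\cap\mathcal J'$;
- $\sum_n\xi_{\mathcal J',n}=0$.

Put $\phi(\xi)=\sum\xi_{\mathcal J',n}\mathbf G_{\mathcal J',n}$, so that $\mathcal E_{\mathcal B}^\perp=\phi(\Phi_{\mathcal B})$. By (4) and (C2), $\phi$ is injective on $\Phi_{\mathcal B}$ whenever $|\mathcal B|\le N_r$.

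Suppose $\mathcal B\subsetneq\mathcal C$ and $|\mathcal C|=h+1$. The $h$-sets between $\mathcal B$ and $\mathcal C$ have intersection $\mathcal B$. Taking annihilators and using injectivity on $\Phi_{\mathcal C}$ gives
$$\sum_{\mathcal B\subseteq\mathcal T\subset\mathcal C,\ |\mathcal T|=h}\mathcal E_{\mathcal T}=\mathcal E_{\mathcal B}.\tag{9}$$

Call $\mathcal T$ *inner* if $\mathcal T\subseteq\mathcal J$, and *outer* otherwise. Outer sets occur only when $m=N-2$ and $\mathcal J=[N]\setminus\{v\}$. Put $\mathcal O=\emptyset$ for the inner class and $\mathcal O=\{v\}$ for the outer class.

*Step 1: Annihilators.* The sum in (8) lies in the tensor product of $\mathcal V$ with the zero-sum vectors of $\overline{\mathbb F}^{\mathcal J}$. This space has dimension $mK_c=r+\delta$. Its dual consists of tuples $(\mathbf b_n)_{n\in\mathcal J}$ of row vectors, modulo constant tuples.

Consider a class with $h-|\mathcal O|\ge2$, and a tuple annihilating $\mathcal D_{\mathcal T}\otimes\mathcal E_{\mathcal T}$ for all $\mathcal T$ in that class. Apply (9) with $\mathcal B=\{i,j\}\cup\mathcal O$ and $\mathcal C\subseteq\mathcal J\cup\mathcal O$. For distinct $i,j\in\mathcal J$, it gives
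$$\mathbf b_i-\mathbf b_j=\phi(\xi^{ij})\quad\text{for a unique }\xi^{ij}\in\Phi_{\{i,j\}\cup\mathcal O}.$$
Since $3+|\mathcal O|\le N_r$, injectivity gives $\xi^{ij}+\xi^{jl}=\xi^{il}$ for distinct $i,j,l\in\mathcal J$. Hence $\mathbf a_{\mathcal J',i}:=\xi^{ij}_{\mathcal J',i}$ does not depend on $j$, and $\xi^{ij}_{\mathcal J',j}=-\mathbf a_{\mathcal J',j}$. These vectors determine the tuple modulo constants, and $\mathbf a_{\mathcal J',i}=0$ when $i\notin\mathcal J'$.

For the inner class, the zero-sum condition makes $\mathbf a_{\mathcal J',i}$ constant in $i$. Every layer $\mathcal J'\ne\mathcal J$ omits a member of $\mathcal J$, so its constant is zero. Only the $\delta$ parameters of layer $\mathcal J$ remain, and therefore
$$\dim\sum_{\mathcal T\text{ inner}}\mathcal D_{\mathcal T}\otimes\mathcal E_{\mathcal T}\ge r.\tag{10}$$
Conversely, each tuple $(\mathbf a\mathbf G_{\mathcal J,n})_n$ annihilates $\mathcal Y$, and by injectivity it is nonconstant for $\mathbf a\ne0$. Thus $\dim\mathcal Y=r$.

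For the outer class with $h\ge3$, the vector $\mathbf a_{\mathcal J,i}$ is again constant in $i$. In each of the other $N-1$ layers we have $\xi^{ij}_{\mathcal J',v}=\mathbf a_{\mathcal J',j}-\mathbf a_{\mathcal J',i}$, and at most $N-2$ vectors are free. Hence
$$\dim\sum_{\mathcal T\text{ outer}}\mathcal D_{\mathcal T}\otimes\mathcal E_{\mathcal T}\ge r-(N-1)(N-2)\delta.\tag{11}$$

*Step 2: Symmetry.* Under componentwise sum and intersection of families $(\mathcal N_{\mathcal T})$, the function $\rho$ is submodular and $w$ is modular. The sum of two minimizers of $\rho-w$ is thus a minimizer, so there is a unique largest one. It suffices to prove (8) for this family.

By the symmetry built in Appendix A, this family is invariant under all permutations preserving $\mathcal J$. Suppose a vector in $\mathcal N_{\mathcal T}$ has different entries at $i,j\in\mathcal T\cap\mathcal J$. Swapping them and subtracting shows $\mathbf e_i-\mathbf e_j\in\mathcal N_{\mathcal T}$, and hence $\mathcal N_{\mathcal T}=\mathcal D_{\mathcal T}$. Each class is therefore of one of three kinds:

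- *zero:* $\mathcal N_{\mathcal T}=0$ (an empty class counts as zero);
- *full:* $\mathcal N_{\mathcal T}=\mathcal D_{\mathcal T}\ne0$;
- *constant:* $\mathcal N_{\mathcal T}$ is spanned by the indicator vector of $\mathcal T\cap\mathcal J$, a set whose size is at least 3 and divisible by $p$.

The two classes cannot both be constant, because $p$ cannot divide both $h$ and $h-1$. If both are zero there is nothing to prove. If the inner class is full, (10) gives $\rho\ge r\ge w$. Four cases remain.

*Step 3a: Inner zero, outer full.* Here $h\ge3$ and $w=r-(h-1)M$. By (4)–(6),
$$(N-1)\big((N-2)d-1\big)\delta=r\le(h-1)N\mu.$$
Also $(N-h)\big(d-\frac1{N-2}\big)\ge(N-h)h-1\ge N$, because $(N-h-1)(h-1)\ge2$. Together these give
$$(N-1)(N-2)\delta\le(h-1)(N-h)\mu=(h-1)M.$$
Now (11) gives $\rho\ge w$.

*Step 3b: Inner constant, outer full.* Here $p\mid h$. Take an annihilating tuple, described as in Step 1 for the outer class. For inner $\mathcal T$ and $j\in\mathcal T$,
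$$\sum_{i\in\mathcal T}\mathbf b_i=\phi\Big(\sum_{i\in\mathcal T\setminus\{j\}}\xi^{ij}\Big)\in\phi(\Phi_{\mathcal T}).$$
By injectivity on $\Phi_{\mathcal T\cup\{v\}}$, the entries of this array at $v$ vanish. Thus $\sum_{i\in\mathcal T}\mathbf a_{\mathcal J',i}=0$ for every $\mathcal J'\ne\mathcal J$. This holds for all $h$-subsets of $\mathcal J$, and $|\mathcal J|>h$. So $\mathbf a_{\mathcal J',i}$ is constant in $i$, and hence zero. It follows that $\rho\ge r\ge w$.

For the last two cases, fix a set $\mathcal J_0\subset\mathcal J$ of size $h-|\mathcal O|$, where $\mathcal O$ belongs to the constant class. Project onto the coordinates in $\mathcal J\setminus\mathcal J_0$. By (9) with $\mathcal C=\mathcal J_0\cup\{i\}\cup\mathcal O$, the projected sum contains $\mathbf e_i\otimes\mathcal E_{\{i\}\cup\mathcal O}$ for every $i\in\mathcal J\setminus\mathcal J_0$. We also use that $K_c\ge\theta_m\ge(h-1)\mu$ when $m=N-2$.

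*Step 3c: Inner constant, outer zero.* Here $h\ge3$ and $\rho\ge(m+1-h)K_c$.

- If $m=N-1$, then $w=\frac r{h-1}\le\frac{N-1}{h-1}K_c\le(N-h)K_c$, because $(N-h-1)(h-2)\ge1$.
- If $m=N-2$, then $w=(N-h)\mu\le2(N-1-h)\mu\le(N-1-h)K_c$.

*Step 3d: Inner zero, outer constant.* Here $d\ge h\ge4$, so $\dim\mathcal E_{\{i,v\}}=K_c-(N-2)\delta\ge\frac34K_c$. Thus
$$\rho\ge\tfrac34(N-h)K_c\ge\tfrac32(h-1)\mu\ge h\mu=w.\qquad∎$$

## Appendix C: Proof of Theorem 2

Discarding rows of $\mathbf F$, we may assume $K_c\le K-M$. This does not change the claimed bound. We use the following formula.

**Fact 2** ([15, Theorem 1.15]). *Let $\mathbf P$ be a generic $k\times K$ matrix, in any characteristic. Let $\mathcal Z_j\subseteq[K]$, $j\in\mathcal I$, have size at most $k$, and let $\mathbf P_{\mathcal Z_j}$ be the span of the corresponding columns. Then*
$$\dim\bigcap_{j\in\mathcal I}\mathbf P_{\mathcal Z_j}=k+\max_{\Pi}\sum_{\mathcal P\in\Pi}\Big(\Big|\bigcap_{j\in\mathcal P}\mathcal Z_j\Big|-k\Big),\tag{12}$$
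*where $\Pi$ ranges over the partitions of $\mathcal I$.*

Let $\mathcal F$ be the row space of $\mathbf F$, and put $k=K-K_c\ge M$. Conditioned on full rank, $\mathcal F$ has the same distribution as the kernel of a uniform full-rank $k\times K$ matrix $\mathbf P$. By the Schwartz–Zippel lemma, (12) holds for all $\mathcal I\subseteq[N]$ with probability $1-O(1/q)$. We can therefore fix, for each $q$, a full-rank $\mathbf F$ for which (12) holds and all error probabilities are $o(1)$.

For a subspace $\mathcal U$ of row vectors, let $W_{\mathcal U}$ be the collection of message combinations with coefficients in $\mathcal U$. Put
$$\mathcal C_j=\mathrm{span}\{\mathbf e_i:i\in\mathcal Z_j\},\qquad\mathcal U_j=\mathcal C_j\oplus\mathcal F,\qquad\mathcal C_{\mathcal P}=\bigcap_{j\in\mathcal P}\mathcal C_j.$$
The sum is direct by (12) with $|\mathcal I|=1$. Thus $H(\mathbf S\mid W_{\mathcal C_j})=K_cL$, and $W_{\mathcal U_j}$ consists of worker $j$'s messages and the demand. Define
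$$e(\mathcal P)=\dim\bigcap_{j\in\mathcal P}\mathbf P_{\mathcal Z_j}-\dim\mathcal C_{\mathcal P}.$$

**Lemma 3.** *For every $m\in[N-1]$ there is a set $\mathcal P$ of $s+1$ workers, with $1\le s\le m$, such that $K_c-e(\mathcal P)/s\ge\min\{K_c,\theta_m\}$.*

*Proof.* Take any $\mathcal I$ of size $m+1$ and a maximizing partition in (12). If all its parts are singletons, then
$$e(\mathcal I)\le(m+1)M-mk=m(K_c-\theta_m),$$
and we take $\mathcal P=\mathcal I$. Otherwise let $\mathcal P$ be a part of size at least two. Refining this part cannot increase the sum. Hence the one-part partition is optimal in (12) for $\mathcal P$, and $e(\mathcal P)=0$. ∎

The next lemma is a case of a standard inequality (see [16]).

**Lemma 4.** *For any random variable $X$ and subspaces $\mathcal U,\mathcal U'$,*
$$H(X\mid W_{\mathcal U\cap\mathcal U'})\le H(X\mid W_{\mathcal U})+H(X\mid W_{\mathcal U'}).$$

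*Proof.* Given $C=W_{\mathcal U\cap\mathcal U'}$, the variables $W_{\mathcal U}$ and $W_{\mathcal U'}$ are independent. Hence
$$I(X;W_{\mathcal U}\mid C)\le I(X,W_{\mathcal U'};W_{\mathcal U}\mid C)=I(X;W_{\mathcal U}\mid W_{\mathcal U'})\le H(X\mid W_{\mathcal U'}).$$
Add $H(X\mid W_{\mathcal U})$ to both ends. ∎

*Step 1: The case $m=\infty$.* For each $j\in\mathcal A$, Fano's inequality gives $\sum_{n\in\mathcal A\setminus\{j\}}T_n\ge K_cL-o(L)$. Summing over $j$ gives $R\ge\sigma_\infty K_c-o(1)$.

*Step 2: One signal at several receivers.* Let $d\le m\le N-1$, and label the workers so that $T_1\ge\dots\ge T_N$. Take $\mathcal P$ from Lemma 3 and choose $n\in\mathcal P\setminus\{1\}$. Put $\eta=H(X_n\mid W_{\mathcal C_{\mathcal P}})\le T_n$.

For each $j\in\mathcal P\setminus\{n\}$, choose $\mathcal B_j\subseteq[N]\setminus\{1,n,j\}$ of size $d-1$. This is possible because $N\ge d+2$. Write $T(\mathcal B_j)=\sum_{i\in\mathcal B_j}T_i$. Worker $j$ decodes when $\{j,n\}\cup\mathcal B_j$ responds, so
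$$K_cL\le I(\mathbf S;X_n\mid W_{\mathcal C_j})+T(\mathcal B_j)+o(L).$$
Since $H(X_n\mid W_{\mathcal C_j})\le\eta$, it follows that
$$H(X_n\mid W_{\mathcal U_j})\le\eta-K_cL+T(\mathcal B_j)+o(L).\tag{13}$$

Let $\mathcal Q=\mathcal C_n\cap\bigcap_{j\in\mathcal P\setminus\{n\}}\mathcal U_j$. It contains $\mathcal C_{\mathcal P}$, and $\mathbf P$ maps it isomorphically onto $\bigcap_{j\in\mathcal P}\mathbf P_{\mathcal Z_j}$. Therefore $\dim\mathcal Q-\dim\mathcal C_{\mathcal P}=e(\mathcal P)$. Since $H(X_n\mid W_{\mathcal C_n})=0$, repeated use of Lemma 4 gives
$$\eta-e(\mathcal P)L\le H(X_n\mid W_{\mathcal Q})\le\sum_{j\in\mathcal P\setminus\{n\}}H(X_n\mid W_{\mathcal U_j}).$$
Substituting (13) and using $\eta\le T_n$, we obtain
$$\big(sK_c-e(\mathcal P)\big)L\le(s-1)T_n+\sum_{j\in\mathcal P\setminus\{n\}}T(\mathcal B_j)+o(L).\tag{14}$$

*Step 3: Unequal signal lengths.* Let $\tau=T_{N_r}$, $\epsilon_i=\max\{T_i-\tau,0\}$ and $\epsilon=\sum_i\epsilon_i$. Then $RL=N_r\tau+\epsilon$. At most $d$ of the $\epsilon_i$ are nonzero and $\epsilon_1$ is the largest, so $\sum_{i\ne1}\epsilon_i\le\frac{d-1}d\epsilon$.

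Each set $\mathcal B_j\cup\{n\}$ avoids worker 1. The right side of (14) is therefore at most $(sd-1)\tau+s\frac{d-1}d\epsilon+o(L)$. Divide by $s$, and use Lemma 3 together with $s\le m$ and $d\le m$:
$$\min\{K_c,\theta_m\}L\le\Big(d-\frac1s\Big)\tau+\Big(d-\frac1d\Big)\frac\epsilon{N_r}+o(L)\le\Big(d-\frac1m\Big)\frac{RL}{N_r}+o(L).$$
Letting $q\to\infty$ proves Theorem 2. ∎
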